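# Sharp Hölder exponents for marginal feature explanations and the limits of grouping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal game-theoretic explanations need not be Lipschitz functions of the model in $L^2(P_X)$, and grouping dependent features has been proposed as a remedy. We determine how much stability remains for bounded models, and how much grouping can add. For features with a density, we identify the optimal Hölder exponent of every linear marginal explainer. The other main results concern nondegenerate Gaussian features. There the exponent is $(3-\sqrt{1+8\rho^2})/2$, where $\rho$ is the largest canonical correlation between a coalition used by the explainer and its complement. We obtain the corresponding formula for tree ensembles of every depth, and show that the best background distribution gives exactly $1-\rho^2$. If the Shapley value has exponent $\alpha$, then the Owen and two-step Shapley values have exponent at most $4\alpha^{1/3}$. The recursive Owen value with $\ell$ levels has exponent at most $4\alpha^{1/(2\ell+1)}$. Explicit examples show that these powers are optimal. Finally, clustering by the maximal information coefficient can give exponents near $0$ at every nontrivial cut, although some partition has exponent near $1$.

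**Keywords:** ML interpretability, marginal game, Hölder continuity, canonical correlation, coalition structure.

## 1 Introduction

Feature attributions are often reported for models that are later retrained or replaced. A lender who gives reasons for a credit decision would like those reasons to change little when the predictions change little. Widely used attributions [2] apply a game value, such as the Shapley value [3], to the marginal game

$$v^{ME}(S;f)=\mathbb E[f(x_S,X_{-S})]\big|_{x_S=X_S},\qquad S\subseteq N=\{1,\dots,n\}.$$

This game evaluates the model $f$ at points that the data may rarely visit. Two models with similar predictions can therefore have different explanations.

Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan [1] studied this effect by treating explanations as operators on $L^2(P_X)$. They proved that marginal explanations are Lipschitz when the Radon–Nikodym derivatives

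$$r_S=\frac{d(P_{X_S}\otimes P_{X_{-S}})}{dP_X}$$

are bounded, and that the operator can be unbounded otherwise. Their remedy is to cluster the features by dependence and use a value that respects the resulting groups. Their analysis raises three questions.

(i) For Gaussian features, $r_S$ is unbounded as soon as $X_S$ and $X_{-S}$ are correlated. What is the best estimate that replaces the Lipschitz bound?

(ii) The bounds of [1] for individual features involve fewer coalitions once a group structure is imposed. How large can the actual gain be?

(iii) Does clustering by pairwise dependence find the partitions with stable explanations?

We study these questions for bounded models, such as classification scores. Our measure of stability is the best exponent $\alpha$ for which models at distance $\varepsilon$ have explanations at distance $O(\varepsilon^\alpha)$. The law of $X$ is fixed as $\varepsilon\to0$. The implied constants depend on that law, and we do not optimize them.

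**Summary of key technical results**

- For every law with a density, the exponent of a linear marginal explainer is the smallest of the exponents of the coalitions it uses. Each of these is determined by conditional moments of $r_S$; see Theorem 3.1.

- For nondegenerate Gaussian features, we compute the exponent for every linear value and every interaction order of the model. We also find its maximum over all background distributions; see Theorem 3.2. Indicators of boxes already witness these exponents.

- For laws with a density and independent groups, the Owen and two-step Shapley values have the same exponent as the Shapley value; see Corollary 4.1. For Gaussian features and arbitrary groups, they can raise it at most to its cube root, up to a constant factor. With $\ell$ nested levels the optimal power is $1/(2\ell+1)$; see Theorems 4.3 and 4.4.

- For Gaussian features, summing Shapley values within groups raises the exponent by a factor of at most $6$; see Proposition 4.2. The clustering method of [1] can miss the only nontrivial partition whose exponent is not close to $0$; see Proposition 5.1.

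**Structure of the paper.** Section 2 contains the definitions and related work. Section 3 gives the exponents, Section 4 applies them to group explainers, and Section 5 treats clustering. Section 6 concludes. The theorems of Section 3 are proved in the appendix.

## 2 Preliminaries

### 2.1 Notation and hypotheses

Throughout, $X=(X_1,\dots,X_n)$ has a Lebesgue density $p$, with marginal densities $p_S$. We write $-S=N\setminus S$. For a random vector $Z$, we put $\|Z\|^2=\mathbb E|Z|^2$, where $|\cdot|$ is the Euclidean norm.

A *model* is a bounded Borel function on $\mathbb R^n$. It has *order* $d$ if it is a sum of models that each depend on at most $d$ features. An ensemble of trees of depth $d$ has order $d$, and every model has order $n$.

By *Gaussian* we mean $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. For disjoint $T,T'\subseteq N$, let $\rho(T,T')$ be the largest correlation between a linear function of $X_T$ and a linear function of $X_{T'}$. We set it to $0$ if either set is empty.

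### 2.2 Explainers and their exponents

A *linear value* is a nonzero map of the form

$$g[v]=\sum_{S\subseteq N}\gamma(S)\,v(S).$$

Each vector $\gamma(S)$ has one entry per feature or per group. The *support* of $g$ is $\mathcal S(g)=\{S:\gamma(S)\neq0\}$.

Let $\mathcal P$ be a partition of $N$ into groups. The Shapley value $\varphi$ averages marginal contributions over all orderings of $N$. The Owen value $Ow$ [4] averages over the orderings in which every group is an interval. The Banzhaf–Owen value uses the same contributions with other positive weights. The quotient value $\varphi^{\mathcal P}$ is the Shapley value of the game played by the groups. The two-step Shapley value [5] is

$$TSh_i[v]=\varphi_i[G,v]+\frac{\varphi_G^{\mathcal P}[v]-v(G)+v(\varnothing)}{|G|},\qquad i\in G\in\mathcal P,$$

where $\varphi[G,v]$ is the Shapley value of the restriction of $v$ to subsets of $G$. These definitions give the following supports.

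| Value | Support |
|---|---|
| Shapley | all sets |
| Owen, Banzhaf–Owen | sets that split at most one group |
| Two-step Shapley | unions of groups, and subsets of one group |
| Quotient | unions of groups |

For a probability measure $\nu$ on $\mathbb R^n$, called the *background*, put

$$v^\nu(S;f)=\int f(X_S,y_{-S})\,\nu(dy),\qquad \mathcal E^\nu[f;g]=g[v^\nu(\cdot\,;f)].$$

The marginal game is the case $\nu=P_X$.

**Definition 2.1 (exponent).** The modulus of continuity on models of order $d$ is

$$\omega_d(\varepsilon;g,\nu)=\sup\big\{\|\mathcal E^\nu[f;g]\|:\ f\text{ has order }d,\ |f|\le1,\ \|f\|_{L^2(P_X)}\le\varepsilon\big\}.$$

The corresponding *exponent* is

$$\alpha_d(g,\nu)=\sup\{\alpha\in[0,1):\ \omega_d(\varepsilon;g,\nu)=O(\varepsilon^\alpha)\text{ as }\varepsilon\to0\}.$$

We omit $d$ when $d=n$, and $\nu$ when $\nu=P_X$.

Since $f=\frac{1+f}2-\frac{1-f}2$, the modulus is the largest distance between the explanations of two $[0,1]$-valued models of order $d$ that lie within $\varepsilon$ of each other. A Lipschitz explainer has exponent $1$.

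### 2.3 Relevant works

The closest work is [1]. Sensitivity to the behavior of a model away from the data was demonstrated in [6] and analyzed in [7]. Lin, Covert and Lee [8] bound changes in removal-based attributions by supremum distances between models. Caraker, Arnold and Rhoads [9] study the instability of feature rankings under collinearity. The paper [10] relates prediction error to the error in global, risk-based importance scores. To our knowledge, no earlier work determines the exponents of Definition 2.1 or their dependence on a coalition structure.

Several of our tools are classical.

- Changing measure by Hölder's inequality is standard in domain adaptation [11]. The moment in Theorem 3.1 also appears in the study of weighted conditional expectation operators [12].
- For the indicator of a product set and a single coalition, the exponent $\theta(\rho)$ below is the one given by Borell's reverse hypercontractive inequality [13, 14]. Our theorem covers arbitrary bounded models and arbitrary linear values.
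- Lemma A.2 plays the role that Stone's lemma [15] plays for densities bounded above and below.
- The averaging over signs in Theorem 4.3 is the usual proof that unconditional decompositions of a Hilbert space are equivalent to orthogonal ones, a fact that goes back to Lorch [16].

## 3 Hölder stability of marginal game operators

### 3.1 Features with a density

For $0<\alpha<1$, define

$$M_S(\alpha)=\mathbb E\Big[\Big(\mathbb E\big[r_S(X)^{\frac{2}{2-\alpha}}\,\big|\,X_S\big]\Big)^{\frac{2-\alpha}{1-\alpha}}\Big].$$

Set $M_S(\alpha)=\infty$ if $r_S$ does not exist. Let $\alpha_S$ be the supremum of the $\alpha$ with $M_S(\alpha)<\infty$, or $0$ if there are none.

**Theorem 3.1 (exponent of a linear value).** *Suppose $X$ has a density. Then $M_S(\alpha)<\infty$ for all $0<\alpha<\alpha_S$, and every linear value $g$ satisfies*

$$\alpha(g)=\min_{S\in\mathcal S(g)}\alpha_S.$$

*Proof.* See Appendix A.1. ∎

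Thus no choice of nonzero weights, positive or negative, makes the instabilities of different coalitions cancel. On unrestricted bounded models, a value can improve the exponent only by leaving coalitions out.

### 3.2 Gaussian features

Define the decreasing function

$$\theta(\rho)=\frac{3-\sqrt{1+8\rho^2}}{2},\qquad 0\le\rho<1.$$

It satisfies $0<\theta\le1$ and $\theta(3-\theta)=2(1-\rho^2)$. Hence

$$\tfrac23(1-\rho^2)\le\theta(\rho)\le1-\rho^2.\tag{3.1}$$

If $f$ depends only on $x_A$, then $v^\nu(S;f)=v^\nu(S\cap A;f)$. On such models, $g$ acts with the coefficients

$$\gamma_A(T)=\sum_{S:\ S\cap A=T}\gamma(S),\qquad T\subseteq A.$$

With the convention that an empty maximum is $0$, put

$$\rho_d(g)=\max\{\rho(T,A\setminus T):\ T\subseteq A\subseteq N,\ |A|\le d,\ \gamma_A(T)\ne0\}.$$

Canonical correlations increase with their arguments, so

$$\rho_n(g)=\max_{S\in\mathcal S(g)}\rho(S,-S).\tag{3.2}$$

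**Theorem 3.2 (Gaussian exponents).** *Let $X$ be Gaussian, let $g$ be a linear value, and let $1\le d\le n$.*

*(i) The marginal explainer has exponent $\alpha_d(g)=\theta(\rho_d(g))$.*

*(ii) Every background $\nu$ satisfies $\alpha_d(g,\nu)\le1-\rho_d(g)^2$. Equality holds if $\nu$ has a bounded density with compact support.*

*(iii) Both statements remain true if Definition 2.1 is restricted to ensembles of trees of depth $d$.*

*Proof.* See Appendix A.4. ∎

**Example 3.3.** For two features with correlation $\rho$, the Shapley value has the following exponents.

| $\rho$ | $0.1$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| Background $P_X$ | $0.980$ | $0.634$ | $0.133$ | $0.013$ |
| Best background | $0.990$ | $0.750$ | $0.190$ | $0.020$ |

**Remark 3.4.** By (ii), conditioning the background on a bounded box strictly improves the exponent whenever $\rho_d(g)>0$. By (3.1), no background improves it by more than a factor $3/2$.

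**Remark 3.5.** The modulus is unchanged when each feature, together with its background, undergoes a continuous strictly increasing transformation. Our Gaussian results therefore extend to the corresponding Gaussian copula models.

## 4 Group explainers with coalition structures

### 4.1 Quotient and trivial group explainers

We begin with a comparison that needs no bound on $r_S$.

**Corollary 4.1 (comparison).** *If $X$ has a density, then every partition $\mathcal P$ satisfies*

$$\alpha(\varphi)\le\alpha(Ow)\le\alpha(TSh)\le\alpha(\varphi^{\mathcal P}).$$

*If the groups are independent, the first three exponents are equal and the last is $1$.*

*Proof.* The supports in §2.2 are nested, so Theorem 3.1 gives the inequalities.

Suppose the groups are independent. Then $r_S=1$ for unions of groups, so $\alpha(\varphi^{\mathcal P})=1$. Take $0<\alpha<\alpha(TSh)$ and any $S\subseteq N$. Each set $S\cap G$ with $G\in\mathcal P$ lies in $\mathcal S(TSh)$, so $M_{S\cap G}(\alpha)<\infty$. Independence gives $r_S=\prod_G r_{S\cap G}$, where the factor indexed by $G$ depends only on $x_G$. Hence $M_S(\alpha)=\prod_G M_{S\cap G}(\alpha)<\infty$, and $\alpha(\varphi)\ge\alpha$. ∎

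For Gaussian features the exponents have a geometric description. Equip $\mathbb R^n$ with the norm $\|a\|_\Sigma^2=a^\top\Sigma a$. Let $\Pi_S$ set the coordinates outside $S$ to zero, and let $\|\Pi_S\|_\Sigma$ be its operator norm. Minimizing $\|a\|_\Sigma$ over $a_{-S}$ is linear regression on $X_{-S}$. Therefore

$$\|\Pi_S\|_\Sigma^{-2}=1-\rho(S,-S)^2,\qquad S\neq\varnothing.$$

Let $\kappa(g)$ be the larger of $1$ and $\max_{S\in\mathcal S(g)}\|\Pi_S\|_\Sigma$. Theorem 3.2, together with (3.1) and (3.2), gives

$$\alpha(g)\ge\frac{2}{3\kappa(g)^2},\qquad \alpha(g,\nu)\le\frac1{\kappa(g)^2}\quad\text{for every }\nu.\tag{4.1}$$

A common way to explain groups is to add up their Shapley values [17]. In [1] this is called the trivial group explainer. Its gain is limited even when the groups are independent.

**Proposition 4.2 (sums of Shapley values).** *Let $X$ be Gaussian, let $\mathcal P$ have at least two groups, and put $g_G=\sum_{i\in G}\varphi_i$ for $G\in\mathcal P$. Then $\alpha(g)\le6\,\alpha(\varphi)$.*

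*Proof.* Fix a group $G$. For $0<s=|S|<n$, the coefficient of $v(S)$ in $g_G$ is

$$\frac{(s-1)!\,(n-s-1)!}{n!}\,D(S),\qquad D(S)=n|S\cap G|-|S|\,|G|.$$

The set function $D$ is additive and is nonzero on singletons. If $D(S)=0$ and $i\in S$, then both $\{i\}$ and $S\setminus\{i\}$ lie in $\mathcal S(g)$. Thus $\kappa(\varphi)\le2\kappa(g)$, and (4.1) finishes the proof. ∎

### 4.2 Individual explanations under nested partitions

A *hierarchy with $\ell$ levels* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_{\ell+1}$, each refining the previous one, where $\mathcal P_0=\{N\}$ and $\mathcal P_{\ell+1}$ consists of singletons. For $G\in\mathcal P_k$ with $k\le\ell$, the *children* of $G$ are the blocks of $\mathcal P_{k+1}$ that it contains. A *sibling union* in $G$ is a union of some of its children.

We use two properties of a value $g$.

- It *resolves* the hierarchy if every nonempty proper sibling union in a block $G$ equals $S\cap G$ for some $S\in\mathcal S(g)$.
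- It is *confined* to the hierarchy if every $S\in\mathcal S(g)$ is a disjoint union of at most $\ell+1$ sibling unions.

For $\ell=1$, the Owen, Banzhaf–Owen and two-step Shapley values have both properties, by the table in §2.2. For general $\ell$, so does Winter's value [18], which is the recursive Owen value of [1]. Indeed, it averages marginal contributions over the orderings in which all blocks are intervals. Its support consists of the initial segments of these orderings. Every sibling union is such a segment, and every such segment is a disjoint union of at most one sibling union from each level.

**Theorem 4.3 (limit on the gain).** *Let $X$ be Gaussian, and let $g$ resolve a hierarchy with $\ell$ levels. Then, for every background $\nu$,*

$$\alpha(g,\nu)\le4\,\alpha(\varphi)^{1/(2\ell+1)}.$$

*Proof.* Put $\kappa=\kappa(g)$. Let $a$ be supported in a block $G$, and let $T$ be a sibling union in $G$. Either $T\in\{\varnothing,G\}$, or $\Pi_Ta=\Pi_Sa$ for some $S\in\mathcal S(g)$. In both cases,

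$$\|\Pi_Ta\|_\Sigma\le\kappa\|a\|_\Sigma.\tag{4.2}$$

Consider the maps $\sum_{G'}\pm\Pi_{G'}$, where $G'$ runs over the children of $G$. On vectors supported in $G$, each has norm at most $2\kappa$ and is its own inverse. Averaging squared norms over independent signs gives

$$(2\kappa)^{-2}\|a\|_\Sigma^2\le\sum_{G'}\|\Pi_{G'}a\|_\Sigma^2\le(2\kappa)^2\|a\|_\Sigma^2.$$

Apply this at levels $0,\dots,\ell-1$. For every $a\in\mathbb R^n$, we obtain

$$(2\kappa)^{-2\ell}\|a\|_\Sigma^2\le\sum_{G\in\mathcal P_\ell}\|\Pi_Ga\|_\Sigma^2\le(2\kappa)^{2\ell}\|a\|_\Sigma^2.\tag{4.3}$$

Now let $S$ be arbitrary. For $G\in\mathcal P_\ell$, the set $S\cap G$ is a sibling union in $G$. By (4.2) and (4.3),

$$\|\Pi_Sa\|_\Sigma^2\le(2\kappa)^{2\ell}\sum_{G\in\mathcal P_\ell}\|\Pi_{S\cap G}\Pi_Ga\|_\Sigma^2\le(2\kappa)^{4\ell}\kappa^2\|a\|_\Sigma^2.$$

Finally, (4.1) yields

$$\alpha(\varphi)\ge\tfrac23\,4^{-2\ell}\,\kappa^{-2(2\ell+1)}\ge\big(\alpha(g,\nu)/4\big)^{2\ell+1}.\qquad∎$$

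### 4.3 An example attaining the limit

The last proof uses both sides of (4.3). The next construction makes both sides tight up to constants, by combining a common factor with an approximate linear constraint.

**Theorem 4.4 (sharpness).** *For all integers $\ell\ge1$ and $K\ge3$, there are a Gaussian vector and a hierarchy with $\ell$ levels such that*

$$\alpha(\varphi)\le K^{-(2\ell+1)},\qquad \alpha(g)\ge\frac1{21(\ell+1)^2K}$$

*for every value $g$ confined to the hierarchy. Hence the power $1/(2\ell+1)$ in Theorem 4.3 cannot be increased, even with a constant depending on $\ell$.*

*Proof.* Put $m=\ell(K-1)$ and

$$H=I_m+\tfrac1\ell\mathbf 1\mathbf 1^\top,\qquad \Gamma=H^{\otimes\ell}.$$

Then $H\mathbf 1=K\mathbf 1$. Let $Y\sim\mathcal N(0,\Gamma)$ and $Z\sim\mathcal N(0,\Gamma^{-1})$ be independent. For $j\in\{1,\dots,m\}^\ell$, define two features

$$X_{j,0}=Y_j,\qquad X_{j,1}=Y_j+K^{-1/2}Z_j.$$

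For $k\le\ell$, the blocks of $\mathcal P_k$ are obtained by fixing the first $k$ entries of $j$. A coefficient vector $a=(a_0,a_1)$ has squared norm

$$\|a\|_\Sigma^2=(a_0+a_1)^\top\Gamma(a_0+a_1)+K^{-1}a_1^\top\Gamma^{-1}a_1.\tag{4.4}$$

*The Shapley value.* Take $a=(\mathbf 1,-\mathbf 1)$, and let $S$ consist of all features $X_{j,0}$. Then $\|a\|_\Sigma^2=m^\ell K^{-\ell-1}$ and $\|\Pi_Sa\|_\Sigma^2=m^\ell K^\ell$. By (4.1), $\alpha(\varphi)\le K^{-(2\ell+1)}$.

*Sibling unions made of whole pairs.* For $E\subseteq\{1,\dots,m\}$,

$$\Pi_EH\Pi_E\preceq(1+|E|/\ell)\,I\preceq(1+|E|/\ell)\,H.$$

So $\Pi_E$ has squared norm at most $1+|E|/\ell$ for the quadratic form $H$. The same bound holds for $H^{-1}$, because $H^{1/2}\Pi_EH^{-1/2}$ and $H^{-1/2}\Pi_EH^{1/2}$ are transposes.

A sibling union made of whole pairs fixes some initial entries of $j$, restricts the next entry to a set $E$, and leaves the others free. Its projection is a tensor product and acts separately on $a_0+a_1$ and $a_1$. By (4.4), its squared norm is at most $(1+1/\ell)^\ell K\le eK$.

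*Single features.* These are the only other nonempty sibling unions. For a feature $i$, we have $\|\Pi_{\{i\}}\|_\Sigma^2=\Sigma_{ii}(\Sigma^{-1})_{ii}$. The quadratic form of $\Sigma^{-1}$ is

$$x_0^\top\Gamma^{-1}x_0+K(x_1-x_0)^\top\Gamma(x_1-x_0).$$

The diagonal entries of $\Gamma$ are at most $e$, and those of $\Gamma^{-1}$ are at most $1$. Hence $\|\Pi_{\{i\}}\|_\Sigma^2\le(e+1)^2K<14K$.

For a confined value, the triangle inequality now gives $\kappa(g)^2\le14(\ell+1)^2K$. Apply (4.1) to get the second bound. Letting $K\to\infty$ proves the last assertion. ∎

**Remark 4.5.** For $\ell=1$, the groups are pairs whose correlation tends to $1$ as $K\to\infty$, while all other correlations tend to $1/2$. These are the groups that clustering by correlation would select. Theorems 4.3 and 4.4 together give $\alpha(\varphi)\asymp n^{-3}$ and $\alpha(Ow)\asymp n^{-1}$ for this example.

**Example 4.6.** The Gaussian hypothesis cannot be dropped from Theorem 4.3. Let $h(u)=1/(u\log^2(e/u))$, a probability density on $(0,1)$. On $[0,1]^4$, put

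$$c=h(x_1-x_3\bmod1),\qquad c'=h(x_2-x_4\bmod1),\qquad p=\tfrac13(1+c+c').$$

For the groups $\{1,2\}$ and $\{3,4\}$, every $S\in\mathcal S(Ow)$ has $r_S\le3$. Thus $\alpha(Ow)=1$.

For $S=\{1,3\}$, however,

$$r_S=\frac{(2+c)(2+c')}{3(1+c+c')}\ge\frac{\min(c,c')}{9}\qquad\text{when }c,c'\ge1.$$

Under $P_{X_S}\otimes P_{X_{-S}}$, the event $\min(c,c')>t$ has probability at least a constant times $(\log t)^{-2}$ for large $t$. Hence $\mathbb E[r_S(X)^{1+\eta}]=\infty$ for every $\eta>0$. By Jensen's inequality, every $M_S(\alpha)$ is infinite, so $\alpha(\varphi)=0$.

## 5 Hierarchical clustering of predictors

Let $T$ and $A\setminus T$ be nonempty. For the quotient value, $\gamma_A(T)$ vanishes if some group meets both sets. Otherwise, its entry for a group meeting $T$ is a nonempty sum of positive weights. So, for Gaussian features,

$$\rho_d(\varphi^{\mathcal P})=\max\{\rho(T,T'):\ |T|+|T'|\le d,\ \text{no group meets both }T\text{ and }T'\}.$$

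By Theorem 3.2, a partition maximizes the exponent exactly when it minimizes this quantity.

For $d=2$, the quantity is the largest absolute correlation between features in different groups. Single-linkage clustering minimizes it among partitions with a given number of groups [19, §4.7]. Pairwise clustering therefore attains the best exponent for ensembles of depth two.

For general models it can fail completely. The procedure in [1] is agglomerative. It begins by merging a pair with the largest maximal information coefficient $\mathrm{MIC}_*$ [20]. This coefficient is the supremum, over grids, of the discretized mutual information divided by the logarithm of the smaller grid dimension.

**Proposition 5.1 (failure of pairwise clustering).** *For every $\eta\in(0,1)$, there are a Gaussian vector and a partition $\mathcal P^*$ into two groups such that:*

*(i) $\alpha(\varphi^{\mathcal P^*})\ge1-\eta$;*

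*(ii) every other partition $\mathcal P\ne\{N\}$ has $\alpha(\varphi^{\mathcal P},\nu)\le\eta$ for every background $\nu$;*

*(iii) an agglomerative procedure that first merges a pair with the largest $\mathrm{MIC}_*$ never produces $\mathcal P^*$.*

*Proof.* Choose $\tau\in(0,1)$ with $\theta(\tau)\ge1-\eta$, and put $t=2/\eta$. Arrange the features in two rows of length $m\ge2$, with covariance

$$\Sigma=\begin{pmatrix}1&\tau\\ \tau&1\end{pmatrix}\otimes\Big(I_m-\frac{t}{1+tm}\mathbf 1\mathbf 1^\top\Big).$$

Let $\mathcal P^*$ consist of the two rows. Their canonical correlations all equal $\tau$, so Theorem 3.2 gives (i).

Any other partition $\mathcal P\neq\{N\}$ has a group $G$ containing exactly $k$ features of some row, with $0<k<m$. If $a$ is the indicator vector of that row, then

$$\|a\|_\Sigma^2=\frac m{1+tm}\le\frac1t,\qquad \|\Pi_Ga\|_\Sigma^2\ge k-\frac{k^2}m\ge\frac12.$$

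Thus $\kappa(\varphi^{\mathcal P})^2\ge t/2$, and (4.1) gives (ii).

The two features in a column have correlation $\tau$. Their $\mathrm{MIC}_*$ is a positive number independent of $m$. Every other pair has correlation $\sigma$ with $|\sigma|<1/(m-1)$. By data processing, its $\mathrm{MIC}_*$ is at most $-\frac12\log_2(1-\sigma^2)$. For large $m$, the first merge therefore joins features from different rows. This proves (iii). ∎

## 6 Conclusion

For bounded models and Gaussian features, the Lipschitz estimates of [1] are replaced by Hölder estimates whose optimal exponent is an explicit function of a canonical correlation. Quotient explainers can bring this exponent close to $1$, although pairwise clustering may miss the required partition. For individual features, the Owen and two-step Shapley values gain at most a cube root, and this gain is attained.

These results concern exponents. They leave room for grouping to improve the multiplicative constants, which may matter at a fixed accuracy or in high dimension.

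## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

Write $v=v^{ME}$, and let $\omega_S$ be the modulus of the single map $f\mapsto v(S;f)$.

*Step 1: coalitions do not cancel.* We claim that

$$4^{-n}\max_S|\gamma(S)|\,\omega_S(\varepsilon)\le\omega(\varepsilon;g)\le\sum_S|\gamma(S)|\,\omega_S(\varepsilon).\tag{A.1}$$

The right side is the triangle inequality.

For the left side, put $s_k(t)=(-1)^{\lfloor kt\rfloor}$. The integral of an integrable function against a nonempty product of factors $s_k(x_i)$, in distinct integration variables, tends to $0$ as $k\to\infty$. This is immediate for indicators of boxes and follows in general by approximation in $L^1$.

Fix $S$ and a model $f$ with $|f|\le1$ and $\|f\|_{L^2(P_X)}\le\varepsilon$. Define

$$f_k=f\prod_{i\in N}\frac{1+s_k(x_i)}2,\qquad \psi_k=\prod_{i\in S}s_k(X_i)\prod_{i\notin S}\big(1-s_k(X_i)\big).$$

Then $|f_k|\le|f|$ and $|\psi_k|\le2^n$. For each $T$,

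$$2^nv(T;f_k)=\big(v(T;f)+o(1)\big)\prod_{i\in T}\big(1+s_k(X_i)\big),$$

where the error is bounded and tends to zero pointwise.

Expand $\psi_k\prod_{i\in T}(1+s_k(X_i))$ using $s_k^2=1$. Its constant term is $1$ if $T=S$ and $0$ otherwise. Consequently,

$$2^n\,\mathbb E\big[\mathcal E[f_k;g]\,\psi_k\,v(S;f)\big]\longrightarrow\gamma(S)\,\|v(S;f)\|^2.$$

By Cauchy–Schwarz, the left side has length at most $4^n\omega(\varepsilon;g)\|v(S;f)\|$. This proves (A.1).

*Step 2: the moment condition is sufficient.* Put $q=2/\alpha$ and $q'=2/(2-\alpha)$, which are conjugate exponents. If $r_S$ exists, then $v(S;f)=\mathbb E[r_Sf\mid X_S]$. Conditional Hölder, followed by ordinary Hölder, gives

$$\|v(S;f)\|^2\le\mathbb E\Big[\mathbb E[r_S^{q'}\mid X_S]^{2-\alpha}\;\mathbb E[|f|^q\mid X_S]^\alpha\Big]\le M_S(\alpha)^{1-\alpha}\big(\mathbb E|f|^q\big)^\alpha.$$

Since $|f|^q\le f^2$ when $|f|\le1$, we obtain $\omega_S(\varepsilon)\le M_S(\alpha)^{(1-\alpha)/2}\varepsilon^\alpha$.

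*Step 3: it is necessary below the exponent.* Suppose $\omega_S(\varepsilon)\le C\varepsilon^\beta$, and let $0<\alpha<\beta$. Applying this bound to indicators of $P_X$-null sets shows that $r_S$ exists.

Let $f\ge0$ be bounded with $\mathbb Ef^q=1$. The layer-cake formula and Markov's inequality give

$$\|v(S;f)\|\le C\int_0^\infty P_X(f>t)^{\beta/2}\,dt\le C\int_0^\infty\min(1,t^{-\beta/\alpha})\,dt=:C'<\infty.$$

By homogeneity, $\|v(S;f)\|\le C'(\mathbb Ef^q)^{1/q}$ for every bounded $f\ge0$. Now put

$$r^{(k)}=\min(r_S,k),\qquad h_k=\mathbb E\big[(r^{(k)})^{q'}\mid X_S\big]^{1/q'},\qquad m_k=\mathbb E\,h_k^{2/(1-\alpha)}.$$

Take $f=(r^{(k)})^{q'-1}h_k^{q'/(q-2)}$. Then $v(S;f)\ge h_k^{1/(1-\alpha)}$ and $\mathbb Ef^q=m_k$. Thus $m_k^{1/2}\le C'm_k^{1/q}$. Since $q>2$, the numbers $m_k$ are bounded. Monotone convergence gives $M_S(\alpha)<\infty$.

Steps 2 and 3 show that $M_S$ is finite on $(0,\alpha_S)$ and that $\omega_S$ has exponent $\alpha_S$. The theorem follows from (A.1). ∎

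### A.2 Quadratic forms

From now on $X$ is Gaussian. Let $\Sigma_A$ be the covariance of $X_A$, and put $Q_A(x)=x_A^\top\Sigma_A^{-1}x_A$, with $Q_\varnothing=0$. Constants may depend on $\Sigma$, $g$, $\nu$ and $\alpha$, but not on the model or on $\varepsilon$.

**Lemma A.1.** *Let $A$ be the disjoint union of $T$ and $T'$, and put $\rho=\rho(T,T')$. For $x\in\mathbb R^A$,*

$$Q_T(x)+2Q_{T'}(x)\ge\theta(\rho)\,Q_A(x),\qquad Q_T(x)\ge(1-\rho^2)\,Q_A(x_T,0).$$

*If $\rho>0$, each inequality is an equality with positive sides at some point.*

*Proof.* The inequalities are trivial if $T$ or $T'$ is empty. Otherwise, pass to canonical variables by invertible linear changes within $T$ and within $T'$. The covariance becomes a direct sum of scalar blocks equal to $1$ and blocks

$$B_j=\begin{pmatrix}1&\sigma_j\\ \sigma_j&1\end{pmatrix},\qquad \sigma_j\ge0,\quad\max_j\sigma_j=\rho.$$

On $B_j$, the best constant in the first inequality is the smaller eigenvalue of $\mathrm{diag}(1,2)B_j$. This matrix has trace $3$ and determinant $2(1-\sigma_j^2)$, so that eigenvalue is $\theta(\sigma_j)$. The best constant in the second inequality is $1-\sigma_j^2$. On scalar blocks both inequalities hold with constant $1$. Taking the minimum over the blocks finishes the proof. ∎

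### A.3 Decomposing a model of order $d$

A small model may be presented as a sum of large terms that nearly cancel. We need another presentation in which every term is small.

Fix $0<\alpha<1$. Call a Borel function *tame* if its absolute value is bounded by a polynomial. For $k\in\mathbb Z^A$, let $\square_k=k+[0,1)^A$. For a tame function $u$ on $\mathbb R^A$ and $c\ge0$, define

$$[u]_{A,c}=\sup_{k\in\mathbb Z^A}e^{-\alpha Q_A(k)/4-c|k|}\,\|u\|_{L^2(\square_k)}.$$

The norm on each cube is taken with respect to Lebesgue measure. For $A=\varnothing$, this quantity is $|u|$.

**Lemma A.2.** *For every $c\ge0$, there are $c'$ and $C$ such that every model $f$ of order $d$ has a representation*

$$f(x)=\sum_{|A|\le d}u_A(x_A)$$

*with $u_A$ tame and $[u_A]_{A,c'}\le C[f]_{N,c}$.*

*Proof.* Call a linear operation $u\mapsto u'$ *controlled* if it preserves tameness and, for every $c$, satisfies $[u']_{c'}\le C[u]_c$ for some $c'$ and $C$. Sums and compositions of controlled operations are controlled. We use three kinds.

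*(a) Adding or removing unused variables.* We have $Q_A(x_A)=\min_{x_{-A}}Q_N(x)$. Hence viewing a function of $x_A$ as a function on $\mathbb R^N$ is controlled.

Conversely, the minimizer is linear in $x_A$. Rounding it extends any $k_A\in\mathbb Z^A$ to a point $k\in\mathbb Z^N$ with

$$Q_N(k)\le Q_A(k_A)+C,\qquad |k|\le C(1+|k_A|).$$

So removing variables on which a function does not depend is also controlled.

*(b) Differences.* For $x_i\in[j,j+1)$ with $j\in\mathbb Z$, put

$$\nabla_iu(x)=u(x)-\int_{j-1}^{j}u(t,x_{-i})\,dt.$$

This is controlled, because $Q_A$ changes by $O(1+|k|)$ between neighboring lattice points. The operators $\nabla_i$ commute, and $\nabla_i$ annihilates functions that do not depend on $x_i$.

*(c) Right inverses.* Let $i\in A$. On each lattice line in direction $i$ in $\mathbb Z^A$, choose a coordinate $j_0$ that minimizes $Q_A$. Given $x_{A\setminus i}$, use the line through $\lfloor x_{A\setminus i}\rfloor$, and define numbers $b_j=b_j(x_{A\setminus i})$ by

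$$b_{j_0}=0,\qquad b_j-b_{j-1}=\int_j^{j+1}u(t,x_{A\setminus i})\,dt.$$

Set $R_iu(x)=u(x)+b_{j-1}$ for $x_i\in[j,j+1)$. The average of $R_iu$ over that interval is $b_j$, so $\nabla_iR_iu=u$. Moreover,

$$\|R_iu\|_{L^2(\square_k)}\le2\sum_{k'}\|u\|_{L^2(\square_{k'})},$$

where $k'$ runs over the lattice segment from $k$ to the chosen minimizer, endpoints included. By convexity, $Q_A(k')\le Q_A(k)$ on this segment. Its length and all the numbers $|k'|$ are at most $C(1+|k|)$. The same length bound shows that $R_iu$ is tame. Thus $R_i$ is controlled.

We also need to describe the kernel of $\nabla_A=\prod_{i\in A}\nabla_i$. Define $R_i^0$ as in (c), but with $j_0=0$ on every line. It acts on $x_i$ alone and satisfies $R_i^0\nabla_i=I-E_i$, where $E_i$ averages over $x_i\in[0,1)$. Hence $\nabla_Aw=0$ implies $\prod_{i\in A}(I-E_i)w=0$. Expanding this product shows that a tame function $w(x_A)$ in the kernel is a sum of tame functions of proper subsets of $A$.

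Now suppose $f=\sum_{B\in\mathcal K}f_B(x_B)$, where the $f_B$ are tame and $\mathcal K$ is closed under taking subsets. Let $A=\{i_1,\dots,i_a\}$ be a nonempty maximal member of $\mathcal K$. Every other member misses an element of $A$. Therefore $\nabla_Af=\nabla_Af_A$, and this function depends only on $x_A$. Define

$$u_A=R_{i_1}\cdots R_{i_a}\nabla_Af.$$

By (a)–(c), the maps $f\mapsto u_A$ and $f\mapsto f-u_A$ are controlled. Also $\nabla_A(f_A-u_A)=0$. Hence $f-u_A$ has a tame representation over $\mathcal K\setminus\{A\}$.

Start with $\mathcal K=\{A:|A|\le d\}$ and repeat. After fewer than $2^n$ steps only a constant remains, and we take it as $u_\varnothing$. ∎

### A.4 Proof of Theorem 3.2

Put $\rho=\rho_d(g)$.

*Step 1: the exponents cannot be larger.* There is nothing to prove if $\rho=0$. Otherwise, choose $A$ and $T$ attaining the maximum that defines $\rho$, and put $T'=A\setminus T$.

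Let $B=\prod_{i\in A}B_i$, where the $B_i$ are half-open intervals of length $\delta$. For $U\subseteq A$, write $B_U=\{x:x_i\in B_i\text{ for all }i\in U\}$. The model $f=\mathbb 1_{B_A}$ satisfies

$$\mathcal E^\nu[f;g]=\sum_{U\subseteq A}\gamma_A(U)\,\nu(B_{A\setminus U})\,\mathbb 1_{B_U}(X).$$

The conditional density of a feature, given any set of other features, is bounded by a constant $C_0$. Therefore

$$P_X(B_{U\cup U'})\le(C_0\delta)^{|U'\setminus U|}P_X(B_U),$$

and the same holds with $U$ and $U'$ exchanged. If $C_0\delta\le1$ and $U\ne U'$, the normalized indicators of $B_U$ and $B_{U'}$ thus have inner product at most $\sqrt{C_0\delta}$.

Fix $\delta$ so that this is at most $2^{-n-1}$. The Gram matrix of the normalized indicators is then at least $\frac12I$, wherever the box is placed. Applying this to each entry of the explanation gives

$$\|\mathcal E^\nu[f;g]\|^2\ge\tfrac12\,|\gamma_A(T)|^2\,P_X(B_T)\,\nu(B_{T'})^2.\tag{A.2}$$

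First take $\nu=P_X$. Center the box at $sz$, where $z$ gives equality in the first inequality of Lemma A.1. As $s\to\infty$,

$$P_X(B_U)=\exp\big(-s^2Q_U(z)/2+O(s)\big).$$

Put $\varepsilon^2=P_X(B_A)$. Then the right side of (A.2) is $\varepsilon^{2\theta(\rho)+o(1)}$, so $\alpha_d(g)\le\theta(\rho)$.

For an arbitrary background, fix the intervals indexed by $T'$ so that $\nu(B_{T'})>0$. Center the others at $sz_T$, where $z_T$ gives equality in the second inequality of Lemma A.1. Now

$$\varepsilon^2=\exp\big(-s^2Q_A(z_T,0)/2+O(s)\big),$$

and the right side of (A.2) is $\varepsilon^{2(1-\rho^2)+o(1)}$. Hence $\alpha_d(g,\nu)\le1-\rho^2$.

*Step 2: the exponents are attained.* Let $\beta=\theta(\rho)$ if $\nu=P_X$. Let $\beta=1-\rho^2$ if $\nu$ has a bounded density with compact support. Fix $0<\alpha<\beta$, and let $f$ have order $d$, with $|f|\le1$ and $\|f\|_{L^2(P_X)}\le\varepsilon$.

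On $\square_k$, we have $p\ge C^{-1}e^{-Q_N(k)/2-C|k|}$. Consequently,

$$\|f\|_{L^2(\square_k)}\le\min\big(1,\ C\varepsilon\,e^{Q_N(k)/4+C|k|}\big).$$

Since $\min(1,t)\le t^\alpha$, this gives $[f]_{N,c}\le C\varepsilon^\alpha$ for some $c$. By Lemma A.2, $f=\sum_{|A|\le d}u_A$ with $[u_A]_{A,c'}\le C\varepsilon^\alpha$. The $u_A$ are tame, so all their game values are defined, and

$$\mathcal E^\nu[f;g]=\sum_{|A|\le d}\ \sum_{T\subseteq A}\gamma_A(T)\,v^\nu(T;u_A).\tag{A.3}$$

Consider a term with $\gamma_A(T)\ne0$, and put $T'=A\setminus T$. Then $\rho(T,T')\le\rho$. Let $w=p_T^{1/2}\,\nu_{T'}$, where $\nu_{T'}$ is the marginal density of the background. We claim that

$$\sup_{\square_k}w\le C\,e^{-\beta Q_A(k)/4+C|k|}.$$

For $\nu=P_X$, the function $w$ is a constant multiple of $e^{-(Q_T+2Q_{T'})/4}$, and the first inequality of Lemma A.1 applies. In the other case, $x_{T'}$ is bounded on the support of $w$. There $Q_A(x_T,0)=Q_A(x)+O(1+|x|)$, and the second inequality applies. This proves the claim.

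By Cauchy–Schwarz in the variables indexed by $T'$,

$$\|v^\nu(T;u_A\mathbb 1_{\square_k})\|\le\Big(\sup_{\square_k}w\Big)\|u_A\|_{L^2(\square_k)}.$$

Summing over the cubes yields

$$\|v^\nu(T;u_A)\|\le C\varepsilon^\alpha\sum_{k\in\mathbb Z^A}e^{-(\beta-\alpha)Q_A(k)/4+C|k|}=O(\varepsilon^\alpha).$$

By (A.3), $\omega_d(\varepsilon;g,\nu)=O(\varepsilon^\alpha)$. Together with Step 1, this proves (i) and (ii).

*Step 3: trees.* Step 2 applies to ensembles of depth $d$, since they have order $d$. The box indicator in Step 1 is a signed sum of at most $2^d$ orthant indicators, each of which is a tree of depth at most $d$. This proves (iii). ∎
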